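# Fairness on Short Lists and Its Limits for Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair rankers are trained and audited on a few annotated items per query, but they are deployed on much larger pools. We ask what fairness on the short lists implies for the top of the long one. Suppose that a ranker is perfectly fair on random samples of $t$ out of $m$ items. We determine, up to constant factors and for all $t$ and $m$, the depth down to which it can still shut out a group. This depth is $m$ for $t\le2$, $m^{2/3}$ for $t=3,4$, $m^{3/5}$ for $t=5,6$, and so on. For $\log m\le t\le\sqrt{m/2}$ it is $(\sqrt m/t)\log^{3/2}(m/t^2)$. A depth of order $\sqrt m/t$ persists even for binary scores. We also find the optimal number of queries for detecting unfairness, whose exponent jumps at each of the critical depths.

## 1 Introduction

A ranking system shows a few items out of many, so its fairness depends on which items reach the first positions. Konstantinov and Lampert [10] carried demographic parity, equality of opportunity and equalized odds over to learning to rank (LTR), by treating every query-item pair as a classification instance. They proved that these measures generalize from training queries to new ones. Their guarantee allows arbitrary dependence among the items of a query, and it covers rules that decide on each item separately.

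Deployment requires a second kind of generalization. As noted in [10], only a small part of the available items is annotated. Their two datasets have on average $7.1$ and $8.8$ items per query. A deployed system, however, returns the best $k$ items of the whole pool. *If a ranker is perfectly fair on annotated lists of length $t$, how unfair can its top $k$ out of $m$ be?*

In this paper, we answer this question for uniformly sampled annotations. We assume the strongest form of fairness that such data can display: the protected attributes on an annotated list are independent coin flips, unrelated to the query, the scores and the relevance labels. We show that everything is then governed by one quantity,

$$K=\min_{\ell\le t,\ \ell\text{ odd}}K_\ell,\qquad K_\ell=\ell^{3/2}M^{\frac12+\frac1{2\ell}},\qquad M=\frac m{t^2}.\tag{1}$$

The ranker can exclude the minority from the first $\Omega(K)$ positions on 99% of the queries. Conversely, once $k$ exceeds a sufficiently large multiple of $1+K$, the top $k$ satisfy the four-fifths rule.

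The negative result applies to any regularizer or audit computed from the annotated lists, whether pointwise, pairwise or listwise, and to any number of queries. The positive result comes from an explicit statistic, which can serve as a regularizer. Finally, we describe how the picture changes for scores of bounded precision and for finitely many queries.

## 2 Related work

**Fairness in ranking.** The regularizers of [10] are built from averages over single items. Those of [3, 9, 13] use pairs. These are the first two levels of the hierarchy that we study. Independent coin flips are also the benchmark for fair prefixes in [17, 18], where the full ranking is observed. It is known that fair classifiers need not compose into fair selections [6], that scoring cannot realize all utility-fairness trade-offs [16], and that sampled ranking metrics can mislead [12]. None of these works quantifies the fairness that transfers from length $t$ to length $m$.

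**Subsequences of words.** The closest result is due to Hàn, Kiwi and Pavez-Signé [8]. If the length-three subsequence counts of a binary word of length $m$ are within $\varepsilon m^3$ of those of a random word, then all intervals are balanced up to $42\varepsilon^{1/3}m$. They also show that length two does not suffice. Our upper bound for $t=3$ is essentially an averaged form of their cube-root estimate, and our lower bound starts from a three-block pattern like their counterexample. We obtain matching bounds for every $t$, including $t$ growing with $m$. The scale $t\approx\sqrt m$ also appears when words, or mixtures of words, are reconstructed from subsequences [2, 11]. Those results concern identification, and do not say how biased a word with exactly random statistics can be.

**Proof techniques.** We borrow the use of complex parameters from trace reconstruction [5, 14], and the generating series for subsequences from Chen [4]. Correcting a nearly independent distribution by mixing is standard in the study of bounded independence [1, 15]. To stop score values from revealing ranks, we use a construction of Gravin, Sun and Tang [7]. Our main new ingredient is a sharp estimate of subsequence statistics in terms of their $L_1$ norm (Lemmas 1 and 2).

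## 3 Preliminaries

**Pools and rankers.** Each query comes with a random pool of $m$ items. As in [10], the items may depend on each other arbitrarily. An item has a score in $[0,1]$, a binary relevance label and a binary protected attribute. Attribute $1$ marks the minority, whose overall share is $p\in(0,1/2]$.

Items are sorted by decreasing score, and ties are broken by independent uniform keys. We write $a_j$ and $r_j$ for the attribute and relevance at rank $j$. By a *ranker* we mean a score function together with the distribution of queries and pools.

**Fairness measures.** The minority's excess in the top $k$ is

$$D_k=\sum_{j\le k}(a_j-p).$$

The selection rates of the minority and the majority are

$$\frac km\Big(1+\frac{\mathbb ED_k}{pk}\Big)\quad\text{and}\quad\frac km\Big(1-\frac{\mathbb ED_k}{(1-p)k}\Big).$$

The demographic parity violation of [10] is therefore $|\mathbb ED_k|/(mp(1-p))$. When relevance is independent of the attribute, the other two violations are obtained by restricting the sum $D_k$ to relevant or irrelevant items and dividing by their frequency.

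The *four-fifths rule* holds at $k$ if the smaller selection rate is at least $4/5$ of the larger. We will use two immediate facts.

- **(F1)** The rule holds if $|\mathbb ED_k|\le pk/9$.
- **(F2)** The rule fails if the top $k$ contain no minority item with probability at least $1-p/2$.

## 4 Fairness on Short Lists

An *annotated list* consists of $t\le m$ distinct items, drawn uniformly from the pool.

**Definition 1 ($t$-fairness).** A ranker is *$t$-fair* if, conditionally on the query and on the scores and relevance labels of an annotated list, the $t$ attributes on that list are independent Bernoulli($p$) variables. An $m$-fair ranker is called *neutral*.

Equivalently, the law of an annotated list does not change when all attributes in the pool are redrawn as fresh coins. Any criterion that is computed from annotated lists and accepts all neutral rankers must therefore accept all $t$-fair ones. Moreover, every score-based selection from the annotated list satisfies all three fairness notions exactly.

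The case $t=1$ already shows the difficulty. Take pools with $m/2\ge9k$ items from each group, all of them relevant. With probability $0.9$, give score $1$ to $k$ majority items. Otherwise, give score $1$ to $9k$ minority items. All other scores are $0$. Both groups have the same score distribution, so the population regularizers of [10] vanish. Yet the majority fills the top $k$ nine times out of ten.

### 4.1 Generalization to the pool

**Theorem 1.** *Let $1\le t,k\le m$, and let $K$ be as in (1).*

*(a) Every $t$-fair ranker satisfies $\mathbb E|D_k|\le C(K+k^{2/3})$, where $C$ is an absolute constant. The same holds with $D_k$ restricted to the relevant or to the irrelevant items.*

*(b) For every $\eta\in(0,1)$ there is $c_\eta>0$, depending only on $\eta$, with the following property. If $k\le c_\eta K$, then some $t$-fair ranker has no minority item in its top $k$ with probability at least $1-\eta$.*

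In (b) the relevance labels are independent of everything else, so all three fairness violations coincide. Combining the theorem with (F1) and (F2) gives the answer to our question.

**Corollary 1.** *Let $k^*$ be the largest $k$ at which some $t$-fair ranker breaks the four-fifths rule, with $k^*=0$ if there is none. Then $1+k^*=\Theta(1+K)$, with constants depending only on $p$.*

*Proof sketch for Theorem 1.* An excess of size $H$ persists for about $H$ ranks, so it contributes about $H^\ell$ to $\sum_jD_j^{\ell-1}$. This sum involves only $\ell$ items at a time. For odd $\ell$ its terms cannot cancel. The remaining items of the list are used to concentrate the sum near the top, which gives (a).

For (b), we plant a biased prefix and balance it directly below. We show that this changes the mean of every $t$-item statistic by a small fraction of its $L_1$ norm. The bound is easy for imaginary biases, and we transfer it to real ones by complex analysis. Duality then yields a small correction that makes the ranker exactly $t$-fair. Complete proofs of all theorems are in the supplementary material.

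**Discussion.** As a function of $\ell$, the quantity $K_\ell$ decreases until $\ell=\frac13\log M$ and increases afterwards. With $\bar t$ denoting the largest odd integer not exceeding $t$, this gives the following orders.

| List length $t$ | Order of $K$ |
|---|---|
| $1,2$ | $m$ |
| $3,4$ | $m^{2/3}$ |
| $5,6$ | $m^{3/5}$ |
| $t\le\log m$ | $\sqrt t\,m^{1/2+1/(2\bar t)}$ |
| $\log m\le t\le\sqrt{m/2}$ | $(\sqrt m/t)\log^{3/2}(m/t^2)$ |
| $t\ge\sqrt{m/2}$ | $O(1)$ |

In the worst case, pairwise criteria are thus no better than pointwise ones, and no fixed list length protects the first $\sqrt m$ positions. For $k$ between a large constant and $\sqrt m$, protecting the top $k$ takes lists of length $\Theta\big((\sqrt m/k)\log^{3/2}k\big)$.

Part (a) needs much less than $t$-fairness. It uses only an upper bound on the mean of the statistic $R$ in (2) below. If that bound is exceeded by a factor $\beta$, the conclusion weakens by $\beta^{1/\ell}$. Hence $R$ can be used as a regularizer.

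### 4.2 Scores of bounded precision

The scores constructed for Theorem 1(b) take extremely many values. The next result shows that high precision is needed for the exponents above $1/2$ when $t\ge2$, but not for the barrier at $\sqrt m/t$.

**Theorem 2.** *(a) For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, if $k\le c_\eta\sqrt m/t$, some $t$-fair ranker with scores in $\{0,1\}$ has no minority item in its top $k$ with probability at least $1-\eta$.*

*(b) If $t\ge2$ and the scores lie in a fixed set of at most $2^b$ values, every $t$-fair ranker satisfies, for an absolute constant $C$,*

$$\mathbb E|D_k|\le C(b+\log m)\big(\sqrt m/t+\sqrt k\big).$$

Binary scores are exactly the item selection functions of [10]. Part (a) shows that even a perfectly fair function of this kind can become unfair once its output is cut to $k$ items.

### 4.3 The number of queries

An *audit at $k$* observes annotated lists from $N$ independent queries. It must accept every neutral ranker, and reject every ranker with minority share $p$ that breaks the four-fifths rule at $k$, each with probability at least $2/3$.

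**Theorem 3.** *Fix $p$, $t$ and an odd $\ell$ with $3\le\ell\le t$. There are $c,C>0$ such that, whenever*

$$C\,m^{\frac12+\frac1{2\ell}}\le k\le c\,m^{\frac12+\frac1{2(\ell-2)}},$$

*the smallest $N$ for which an audit at $k$ exists is $\Theta\big((m/k)^{2\ell}\big)$. All constants depend only on $p$ and $t$.*

**Discussion.** The cost of an audit is a staircase. It is $(m/k)^6$ for $m^{2/3}\ll k\ll m$, then $(m/k)^{10}$ for $m^{3/5}\ll k\ll m^{2/3}$, and so on. For $t\ge5$, changing $k$ by a constant factor near $m^{2/3}$ raises the cost from order $m^2$ to order $m^{10/3}$. After the last step, Theorem 1(b) shows that no number of queries suffices.

## 5 Conclusion

We determined how far fairness on short annotated lists extends to a deployed ranking. Sufficiently long prefixes are protected, while the first positions are not. A practical consequence is that a claim about the first page should rest on annotations of the deployed first page.

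Our results are worst-case statements for uniformly sampled lists and the coin-flip benchmark. We have not optimized the constants or the dependence on $p$, and a factor $b+\log m$ separates the two parts of Theorem 2. Lists produced by a first-stage retrieval system are a natural next case.

# Supplementary Material

**Section A** proves Theorem 1. The upper bound is in A.1. The lower bound uses a growth estimate for polynomials (A.2), a planted bias (A.3) and a duality argument (A.4), which are combined in A.5. **Sections B and C** prove Theorems 2 and 3 with the same tools.

Throughout, $\pi$ denotes the law of $m$ independent Bernoulli($p$) variables.

## A Proof of Theorem 1

### A.1 The upper bound

Call a statistic *$t$-local* if it is a sum, over tuples of at most $t$ items, of functions of those items' scores, keys, labels and attributes. Its mean is determined by the law of an annotated list. For a $t$-fair ranker, we may therefore compute this mean with the attributes replaced by fresh coins.

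For an integer $h\ge1$, put $W=m/h^2$. Define the Fejér polynomial $\Phi_h$, of degree $h-1$, by

$$\Phi_h(\sin^2\theta)=\Big(\frac{\sin h\theta}{h\sin\theta}\Big)^2 .$$

For $1\le j\le m$ we have $0\le\Phi_h(j/m)\le\min(1,W/j)$. Also $\Phi_h(j/m)\ge4/\pi^2>1/3$ for $j\le W$, where in this one formula $\pi=3.14\ldots$. Indeed, $\sin\theta\le1/h$ makes $h\theta$ at most a right angle, and Jordan's inequality applies.

Let $\ell\ge3$ be odd with $\ell h\le t$, and set

$$R=\sum_{j=1}^m\Phi_h(j/m)^\ell\,D_j^{\ell-1}.\tag{2}$$

Both $j$ and $D_j$ are sums over the items ranked at or above the $j$-th item. Expanding the products gives terms that involve at most $1+\ell(h-1)+(\ell-1)=\ell h$ items. So $R$ is $t$-local.

With fresh coins, Hoeffding's inequality gives $\mathbb ED_j^{\ell-1}\le(\ell j)^{(\ell-1)/2}$. Since $\sum_{j\ge1}\min(1,W/j)^2\le2W$, we obtain

$$\mathbb ER\le(\ell W)^{\frac{\ell-1}2}\sum_{j\ge1}\min(1,W/j)^{\frac{\ell+1}2}\le2\,\ell^{\frac{\ell-1}2}W^{\frac{\ell+1}2}.$$

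The sequence $D_j$ starts at $D_0=0$ and has increments of size at most one. Hence at least $|D_k|/2$ indices $j\in[1,k]$ satisfy $|D_j|\ge|D_k|/2$, and

$$\sum_{j\le k}D_j^{\ell-1}\ge(|D_k|/2)^\ell.\tag{3}$$

If $k\le W$, it follows that $R\ge(|D_k|/6)^\ell$. Choose $h=\min(\lfloor t/\ell\rfloor,\lfloor\sqrt{m/k}\rfloor)$, so that $k\le W\le4\max(\ell^2M,k)$. Jensen's inequality yields

$$\mathbb E|D_k|\le48\sqrt\ell\,\max(\ell^2M,k)^{\frac12+\frac1{2\ell}}.\tag{4}$$

This also holds for $\ell=1$, because $|D_k|\le k$.

Now let $\ell$ attain the minimum in (1).

- If $k\le\ell^2M$, then (4) is at most $72K$, since $\ell^{1/\ell}\le3/2$.
- If $k>\ell^2M$ and $t\ge3$, then $k>M$, and (4) with $3$ in place of $\ell$ is $O(k^{2/3})$.
- If $t\le2$, then $|D_k|\le m\le4K$.

Restricting the sums $D_j$ to one relevance label changes none of these steps. This proves (a). ∎

### A.2 A growth estimate

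We use Bernstein's classical inequality: if a complex polynomial of degree at most $t$ is bounded by $1$ on $[\alpha,\beta]$, then its modulus at $z\in\mathbb C$ is at most

$$\exp\Big(t\operatorname{arccosh}\frac{|z-\alpha|+|z-\beta|}{\beta-\alpha}\Big).$$

**Lemma 1.** *Let $\Psi(x,y)$ be a polynomial of total degree at most $t$. Suppose that $|\Psi(ix,y)|\le\exp(mx^2/(2y))$ for all real $x$ and all $y\in(0,1]$. Then, for all complex $x,y$ with $|y|\le t^{-2}$,*

$$|\Psi(x,y)|\le e^{3+8\lambda},\qquad\lambda=(mt^2|x|^2)^{1/3}.$$

*Proof.* Fix $y$ with $|y|\le t^{-2}$. First let $x$ be real and $0<\delta\le1/2$. On $[\delta,1]$, the polynomial $\Psi(ix,\cdot)$ is bounded by $e^{mx^2/(2\delta)}$. Moreover,

$$\frac{|y-\delta|+|y-1|}{1-\delta}\le1+4(\delta+|y|).$$

Using $\operatorname{arccosh}(1+v)\le\sqrt{2v}$, Bernstein's inequality gives

$$\log|\Psi(ix,y)|\le\frac{mx^2}{2\delta}+t\sqrt{8\delta}+3.$$

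Put $x_0=\sqrt{t/m}$. For $0<|x|\le x_0$ we have $\lambda\le t$, and the choice $\delta=\lambda^2/(2t^2)$ gives the bound $3+3\lambda$. It extends to $x=0$ by continuity.

For $|x|>x_0$, apply Bernstein's inequality in the variable $x$ on $[-x_0,x_0]$. Since $|x|/x_0=(\lambda/t)^{3/2}$,

$$\log|\Psi(ix,y)|\le3+3t+t\log2+\tfrac32t\log(\lambda/t)\le3+4\lambda.$$

So the bound $3+4\lambda$ holds on the whole imaginary axis.

On the half-plane $\operatorname{Re}z\ge0$, consider $\Psi(z,y)\exp(-8(mt^2)^{1/3}z^{2/3})$. There $\operatorname{Re}z^{2/3}\ge|z|^{2/3}/2$. The function therefore tends to zero at infinity and is bounded by $e^3$ on the boundary. The maximum principle gives the claim for $\operatorname{Re}x\ge0$. The other half-plane is symmetric. ∎

### A.3 Planting a bias

Fix $y\in(0,1]$ and $\mu\in[-1,1]$. Divide $[0,1]$ into consecutive blocks of lengths $y/4,\ y/2,\ y/4,\ 1-y$. Let $\sigma$ be the function with values $1,-1,1,0$ on these blocks.

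Let $U_1<\dots<U_m$ be sorted independent uniform points. Given these, draw the $a_j$ independently with

$$\Pr(a_j=1)=p\big(1-\mu\sigma(U_j)\big).$$

Write $\mathbb E_{\mu,y}$ for expectation in this *planted model*. With $\chi(a)=(p-a)/(1-p)\in[-1,1]$, we have

$$\mathbb E_{\mu,y}F=\mathbb E_U\,\mathbb E_{a\sim\pi}\Big[F(a)\prod_{j=1}^m\big(1+\mu\sigma(U_j)\chi(a_j)\big)\Big].\tag{5}$$

For $\mu=1$, the first block contains no minority item. Its size is binomial with mean $my/4$. By Chebyshev's inequality, for $0<\eta\le1/2$,

$$my=16k/\eta\quad\Longrightarrow\quad\Pr(a_1=\dots=a_k=0)\ge1-\eta.\tag{6}$$

A *subsequence statistic* is a function $F(a)=\binom mt^{-1}\sum_{|I|=t}g(a_I)$, where $g:\{0,1\}^t\to\mathbb R$ and $a_I$ is read in rank order.

**Lemma 2.** *For every subsequence statistic $F$ there are polynomials $\Delta_u$, depending linearly on $F$, such that*

$$\mathbb E_{\mu,y}F-\mathbb E_\pi F=\sum_{u=1}^{\bar t-1}\Delta_u(y)(\mu y)^u .$$

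*They have the following properties.*

*(i) Their coefficients depend only on $g$, $t$ and $p$. Each $\Delta_u$ is divisible by $y$, and by $y^2$ if $u$ is odd.*

*(ii) If $y=n/m$ with $0<n\le M$, then $|\Delta_u(y)y^u|\le(e^{10}n/K_{u+1})^{u+1}\,\mathbb E_\pi|F|$. Here $K_\ell$ is given by the formula in (1) for even $\ell$ as well.*

*Proof.* A random $t$-subset of the planted model follows the same model with $t$ in place of $m$. Let $\tau,\xi$ be noncommuting symbols. Define a linear functional $L$ on formal series as follows. It vanishes on words whose length is not $t$, and on words $w$ of length $t$,

$$L(w)=t!\ \mathbb E\Big[g(b)\prod_{j:\,w_j=\xi}\chi(b_j)\Big],$$

where $b_1,\dots,b_t$ are independent Bernoulli($p$) variables. Summing over the multinomial block counts gives $\mathbb E_{\mu,y}F=\Psi(\mu y,y)$, where $\Psi=L(S)$ and

$$S(x,y)=e^{(y\tau+x\xi)/4}\,e^{(y\tau-x\xi)/2}\,e^{(y\tau+x\xi)/4}\,e^{(1-y)\tau}.$$

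Every letter carries a coefficient that is affine in $(x,y)$, so $\Psi$ has total degree at most $t$. Its values on an open set are expectations of $F$. Hence it depends only on $F$, and does so linearly.

Since $S(0,y)=S(x,0)=e^\tau$, we can write

$$\Psi(x,y)=\mathbb E_\pi F+\sum_{u\ge1}\Delta_u(y)x^u,\qquad\deg\Delta_u\le t-u,\quad\Delta_u(0)=0.$$

Let $\phi$ be the piecewise linear function through $(0,0)$, $(\frac14,\frac14)$, $(\frac34,-\frac14)$ and $(1,0)$. Duhamel's formula for the derivative of an exponential gives

$$\partial_yS(x,0)=\Big(\int_0^1e^{x\phi(v)\xi}\,\tau\,e^{-x\phi(v)\xi}\,dv-\tau\Big)e^\tau .$$

This is even in $x$, because $\phi(1-v)=-\phi(v)$. So $\Delta_u'(0)=0$ for odd $u$, which proves (i). Together with the degree bound, it also shows that $\Delta_u=0$ for $u\ge\bar t$.

For (ii), normalize $\mathbb E_\pi|F|=1$. The right side of (5) is a polynomial in $\mu$, so it equals $\Psi(\mu y,y)$ for complex $\mu$ too. Take $\mu=ix/y$ with $x$ real. The product in (5) then has modulus at most $(1+x^2/y^2)^{J/2}$, where $J\sim\mathrm{Bin}(m,y)$ counts the points $U_j\le y$. As $J$ is independent of $a\sim\pi$,

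$$|\Psi(ix,y)|\le\Big(1+y\big(\sqrt{1+x^2/y^2}-1\big)\Big)^m\le e^{mx^2/(2y)}.\tag{7}$$

Thus Lemma 1 applies. On the circle $|x|=\rho:=u^{3/2}/(t\sqrt m)$ we have $\lambda=u$. Cauchy's estimate gives $|\Delta_u(y)|\le e^{3+8u}\rho^{-u}$ for $|y|\le t^{-2}$. Since $\Delta_u(0)=0$, the Schwarz lemma improves this by a factor $t^2|y|$.

At $y=n/m$, and with $\ell=u+1$, we get

$$|\Delta_u(y)y^u|\le e^{3+8u}\,\frac nM\Big(\frac n{u^{3/2}\sqrt M}\Big)^u=e^{3+8u}\Big(\frac{\ell^\ell}{u^u}\Big)^{3/2}\Big(\frac n{K_\ell}\Big)^\ell .$$

Finally, $\ell^\ell/u^u\le e\ell\le e^\ell$, which gives (ii). ∎

### A.4 From approximate to exact fairness

Let $\Sigma$ be a finite set of scores. For functions $F(z,a)$ on $\Sigma^m\times\{0,1\}^m$, define the norm

$$\|F\|=\max_z\mathbb E_{a\sim\pi}|F(z,a)|.$$

A law on this space is neutral if $a\sim\pi$ independently of $z$.

**Lemma 3.** *Let $V$ be a space of real functions that contains the constants. Let $\Lambda$ be a linear functional on $V$ with $\Lambda1=0$ and $|\Lambda F|\le\eta\|F\|$. Let $P_1$ be any law, and let $P_0$ be a neutral law. Then there are a law $\nu\ge P_1/(1+\eta)$, a neutral law $\nu_0$ and a number $\eta'\in[0,\eta]$ such that*

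$$\mathbb E_\nu F-\mathbb E_{\nu_0}F=\frac{\mathbb E_{P_1}F-\mathbb E_{P_0}F-\Lambda F}{1+\eta'}\qquad\text{for all }F\in V.$$

*Proof.* By the Hahn–Banach theorem, $\Lambda F=\sum_{z,a}\pi(a)\psi(z,a)F(z,a)$ for some $\psi$ whose dual norm is at most $\eta$. That is, $H(z)=\max_a|\psi(z,a)|$ satisfies $\eta':=\sum_zH(z)\le\eta$. Set

$$\nu=\frac{P_1+(H-\psi)\pi}{1+\eta'},\qquad\nu_0=\frac{P_0+H\pi}{1+\eta'}.$$

Both measures are nonnegative. Both have mass one, since $\Lambda1=0$. The remaining claims are immediate. ∎

### A.5 The lower bound

We use the following result, after mapping its integers $v$ to $1/v$.

**Lemma 4** ([7, Lemma 2.4]). *For every $m$ and $\delta>0$, there is a finitely supported random sequence $1\ge Z_1>\dots>Z_m>0$ such that $d_{\mathrm{TV}}(Z_I,Z_{I'})\le\delta$ whenever $|I|=|I'|$.*

Let $0<\eta\le1/2$, put $n=16k/\eta$ and $y=n/m$, and assume $n\le\eta K/(2e^{10})$. Since $K\le K_1=M$, we have $1\le n\le M$.

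For even $\ell\le\bar t$, we have $K\le K_{\ell+1}\le(3/2)^{3/2}K_\ell\le2K_\ell$. By Lemma 2, every subsequence statistic $\bar F$ therefore satisfies

$$|\mathbb E_{1,y}\bar F-\mathbb E_\pi\bar F|\le\sum_{\ell\ge2}\Big(\frac{2e^{10}n}K\Big)^\ell\,\mathbb E_\pi|\bar F|\le\eta\,\mathbb E_\pi|\bar F|.\tag{8}$$

Take $Z$ from Lemma 4, and let $\Sigma$ be its set of values. Under $P_1$, the scores are $Z$ and the attributes independently follow the planted model with $\mu=1$. Under $P_0$, the scores are $Z$ and the attributes independently follow $\pi$. Let $V$ consist of the functions

$$F(z,a)=\binom mt^{-1}\sum_{|I|=t}g\big((z_i,a_i)_{i\in I}\big),$$

where $g$ is symmetric in its $t$ items.

We first bound $g$ by $F$, uniformly in $\Sigma$. Fix score-attribute pairs $\omega_1,\dots,\omega_t$ and a nonempty set $T\subseteq[t]$. Filling the pool with independent uniform draws from $(\omega_j)_{j\in T}$ shows that

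$$\Big|\sum_{\gamma:[t]\to T}g(\omega_{\gamma(1)},\dots,\omega_{\gamma(t)})\Big|\le t^t\|F\|_\infty .$$

Inclusion-exclusion over $T$ leaves only the bijections $\gamma$. Hence $t!\,\|g\|_\infty\le2^tt^t\|F\|_\infty$. Since $\pi(a)\ge p^m$ for all $a$,

$$\|g\|_\infty\le(2e)^tp^{-m}\|F\|.\tag{9}$$

Let $\bar F$ be the subsequence statistic with kernel $\bar g(b)=\mathbb E_Z\,g\big((Z_i,b_i)_{i\le t}\big)$. By Lemma 4,

$$|\mathbb E_ZF(Z,a)-\bar F(a)|\le2\delta\|g\|_\infty\qquad\text{for every }a.$$

In particular, $\mathbb E_\pi|\bar F|\le\|F\|+2\delta\|g\|_\infty$. Together with (8), this gives

$$|\mathbb E_{P_1}F-\mathbb E_{P_0}F|\le\eta\|F\|+6\delta\|g\|_\infty .$$

By (9), a sufficiently small $\delta$ makes the right side at most $2\eta\|F\|$.

Apply Lemma 3 with $\Lambda=\mathbb E_{P_1}-\mathbb E_{P_0}$. The laws $\nu$ and $\nu_0$ agree on $V$, so their annotated lists have the same distribution. Draw the pool from $\nu$, independently of the query, and add i.i.d. relevance labels. The resulting ranker is $t$-fair.

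By (6), its top $k$ contain no minority item with probability at least $(1-\eta)/(1+2\eta)\ge1-3\eta$. Replacing $\eta$ by $\eta/3$ proves (b). ∎

## B Proof of Theorem 2

**Part (a).** Use $V$ from Section A.5 with $\Sigma=\{0,1\}$. Draw the items independently. An item has score $z_j=1$ with probability $y$, and it belongs to the minority with probability $p(1-\mu z_j)$.

Write $x=\mu y$, and let $\pi_1$ be the Bernoulli($p$) law. The pairs $(1,a)$ and $(0,a)$ have probabilities $\pi_1(a)(y+x\chi(a))$ and $\pi_1(a)(1-y)$. So the mean of any $F\in V$ is a polynomial $\Psi(x,y)$ of total degree at most $t$.

Normalize $\|F\|=1$. Formula (5) holds with $z_j$ in place of $\sigma(U_j)$, and conditioning on $z$ gives (7) again. By Lemma 1, $|\Psi(x,y)|\le e^{11}$ for $|x|\le1/(t\sqrt m)$ and $|y|\le t^{-2}$. For $y=n/m$ with $1\le n\le\sqrt M$, the Schwarz lemma in $x$ yields

$$|\Psi(y,y)-\Psi(0,y)|\le2e^{11}n/\sqrt M.$$

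Take $n=16k/\eta$ with $\eta\le1/2$. If $k\le c_\eta\sqrt M$, the right side is at most $\eta$.

Let $P_1$ and $P_0$ be the laws with $\mu=1$ and $\mu=0$. The law $P_0$ is neutral. Under $P_1$, no minority item has score $1$, and by Chebyshev's inequality at least $k$ items have score $1$ with probability at least $1-\eta$. Lemma 3 finishes the proof as in Section A.5.

**Part (b).** We use a dyadic decomposition, as in the Rademacher–Menshov inequality. Encode the scores monotonically by $b$ bits, and append the first $\lceil3\log_2m\rceil$ bits of the tie-breaking key. Let $B$ be the total number of bits. The refined scores are distinct except with probability at most $1/m$. This exceptional event contributes at most $1$ to $\mathbb E|D_k|$.

For a dyadic interval $I$ of refined scores, let $n_I$ be the number of items in $I$. Let $n_I^+$ be the number of items in or above $I$, and let $X_I$ be the sum of $a_j-p$ over the items in $I$. With $h=\min(\lfloor t/2\rfloor,\lfloor\sqrt{m/k}\rfloor)$ and $W=m/h^2$, set

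$$R'=\sum_IX_I^2\,\Phi_h(n_I^+/m)^2.$$

This statistic involves at most $2h\le t$ items at a time, so we may compute its mean with fresh coins. Given the scores, $X_I^2$ then has mean at most $n_I/4$. The items in $I$ have ranks at most $n_I^+$. On each of the $B+1$ dyadic levels, therefore,

$$\sum_In_I\,\Phi_h(n_I^+/m)^2\le\sum_{j\ge1}\min(1,W/j)^2\le2W.$$

Hence $\mathbb ER'\le(B+1)W/2$.

When the refined scores are distinct, the top $k$ are exactly the items in a union of at most $B+1$ disjoint dyadic intervals, each with $n_I^+\le k\le W$. By Cauchy–Schwarz, $D_k^2\le9(B+1)R'$. Thus $\mathbb E|D_k|\le3(B+1)\sqrt W+1$. The claim follows from $W\le\max(9M,4k)$. ∎

## C Proof of Theorem 3

**Upper bound.** Draw $\ell$ items from the pool with replacement, with ranks $j_0,\dots,j_{\ell-1}$, and set

$$Y=\prod_{v=1}^{\ell-1}(a_{j_v}-p)\,\mathbf 1[j_v\le j_0].$$

The audit can simulate $Y$ from one annotated list. It draws the pattern of repetitions itself, and then assigns distinct items from the list. We have $|Y|\le1$ and $\mathbb EY=m^{-\ell}\,\mathbb E\sum_jD_j^{\ell-1}$.

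For a neutral ranker, $\mathbb EY\le(\ell/m)^{(\ell-1)/2}$. For a ranker that breaks the rule, (F1), (3) and Jensen's inequality give $\mathbb EY\ge(pk/(18m))^\ell$. For large $C$, the second bound is at least twice the first. By Chebyshev's inequality, thresholding the average of $O((m/k)^{2\ell})$ copies of $Y$ is an audit.

**Lower bound.** Put $\eta=p/4$, $n=16k/\eta$ and $y=n/m$. For small $c$ we have $1\le n\le M$. On the space of subsequence statistics, define

$$\Lambda F=\sum_{u=1}^{\ell-3}\Delta_u(y)y^u .$$

For these $u$ we have $K_{u+1}\ge M^{1/2+1/(2(\ell-2))}$. So, for small $c$, Lemma 2(ii) gives $|\Lambda F|\le\eta\,\mathbb E_\pi|F|$.

Apply Lemma 3 with $\Sigma$ a single point, $P_0=\pi$, and $P_1$ the planted model with $\mu=1$. Then $\nu_0=\pi$, and

$$\mathbb E_\nu F-\mathbb E_\pi F=\frac1{1+\eta'}\sum_{u\ge\ell-2}\Delta_u(y)y^u.\tag{10}$$

For $F=\frac1m\sum_ja_j$, all $\Delta_u$ vanish, because $\int\sigma=0$. So $\nu$ has minority share $p$. By (6), its first $k$ attributes are all $0$ with probability at least $1-2\eta$. By (F2), it breaks the four-fifths rule.

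Now let $g$ be the indicator of one pattern in $\{0,1\}^t$. Since $\ell-2$ is odd, Lemma 2(i) shows that (10) is $O(y^\ell)$, with a constant depending only on $t$ and $p$. Every pattern has probability at least $p^t$ under $\pi$. The two laws of the sampled pattern therefore have $\chi^2$-divergence, and hence Kullback–Leibler divergence, of order $O(y^{2\ell})$.

Under both laws, attach independent scores from Lemma 4 and i.i.d. relevance labels. Up to total variation $\delta$, the sorted scores of an annotated list are then independent of its pattern and have a fixed law. By Pinsker's inequality, the total variation distance between $N$ lists from the two rankers is at most

$$2N\delta+O(\sqrt N\,y^\ell).$$

An audit requires this distance to be at least $1/3$. Taking $\delta\le1/(20N)$ gives $N=\Omega(y^{-2\ell})=\Omega\big((m/k)^{2\ell}\big)$. ∎
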